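# Information Carried by the Population Rate of Finite, Uncoupled Neuron Ensembles with Linear Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the population rate $R_N$ in Hasegawa's generalized rate-code model tells more about the input as the number $N$ of neurons grows. We treat the stationary state of uncoupled neurons with linear relaxation and linear multiplicative noise only. There the interspike interval (ISI), defined as the inverse rate, is gamma distributed. For every $N$, the answer is decided by the ISI variability $c_v$, with a sharp threshold at $\sqrt2$. For $c_v<\sqrt2$, every nonnegatively weighted sum of $N$ rates is distributed exactly as $R_N$ times an independent random gain. Hence $R_{N+1}$ is at least as good as $R_N$ in every decision problem. For $c_v=\sqrt2$, the information does not depend on $N$. For $c_v>\sqrt2$, each added neuron strictly lowers the Fisher information of the population rate, and strictly worsens the optimal discrimination of any two input levels from it.

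## 1 Introduction

A standard argument for the rate code is that the unreliability of single neurons can be removed by pooling. Correlations between neurons are known to limit the benefit [1]. For independent neurons, a larger pool is usually assumed to be better.

Hasegawa [2] introduced a rate model with multiplicative noise for ensembles of finite size. For uncoupled neurons with linear relaxation, linear multiplicative noise and no additive noise, it reads

$$\frac{dr_i}{dt}=-\lambda r_i+H(I)+\alpha r_i\eta_i(t),\qquad i=1,\dots,N. \tag{1}$$

Here $\lambda,\alpha>0$, $I$ is a constant input with gain $H(I)>0$, and the $\eta_i$ are independent white noises in the Stratonovich sense. The stationary density is

$$p(r)\propto r^{-\kappa-1}e^{-h/r},\qquad \kappa=\frac{2\lambda}{\alpha^2},\qquad h=\frac{2H(I)}{\alpha^2}. \tag{2}$$

The ISI, defined in Ref. [2] as $T=1/r$, is therefore gamma distributed with variability $c_v=\kappa^{-1/2}$. The output of the ensemble is the population rate

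$$R_N=\frac1N\sum_{i=1}^N r_i. \tag{3}$$

Reference [2] finds that the variance of $R_N$ is proportional to $1/N$. It also proposes multiplicative noise as a source of the observed variabilities, quoting $c_v\sim0.5$–$1$ for cortex and $c_v\sim3$ for hippocampus. The variance, however, is finite only for $c_v<1/\sqrt2$, and even then it does not determine how well the input can be decoded. We therefore ask directly: *does $R_{N+1}$ tell more about the input than $R_N$?* This is not automatic, because $R_N$ is not a function of $R_{N+1}$.

The closest earlier results known to us are the following.

(1) The product formula behind the Vol'kovich convolution (Examples 2.10 and 3.10 of Ref. [3]) shows that, for $\kappa<1/2$, a positively weighted sum of variables with the law (2) is a scale mixture of one such variable. This compares $R_N$ with $R_1$. It does not compare consecutive sizes, and it does not cover $\kappa>1/2$.

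(2) For the related Student distribution, the sum of two variables has mixture representations due to Ruben and to Berg and Vignat (see Ref. [4]).

(3) Weighted sums of *gamma* variables have been compared through ratios of their quantiles [5, 6]. For gamma variables, the total is independent of the proportions. This property fails for the rates (2).

(4) Simon [7] proved that the logarithm of a positive stable variable has a log-concave density exactly when the index is at most $1/2$. This concerns the limit $N=\infty$.

Our aim is to answer the question for the model (1) at every finite $N$ and every noise strength. To our knowledge, the comparison of consecutive sizes for general $N$ is new on both sides of the threshold, and so is the log-concavity for general finite $N$.

Section 2 states and proves the two theorems. In Sec. 3 we discuss the size of the effect and show that the theorems necessarily differ in form. Conclusions are drawn in Sec. 4.

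## 2 Property of the population rate

### 2.1 Measures of information

Time plays no further role, and $t$ will be a Laplace variable. We write $\langle\cdot\rangle$ for expectation, $\overset d=$ for equality in law, and $\mathsf G_a$ and $\mathsf B_{a,b}$ for standard gamma and beta variables. Factors in an identity in law are independent.

By Eq. (2), $r_i=hX_i$, where the $X_i$ are independent copies of $1/\mathsf G_\kappa$. Thus $R_N=hS_N/N$ with $S_N=X_1+\dots+X_N$, and the input enters only through the scale $h$. The Laplace transform of $X_i$ is

$$\phi(t)=\frac{2}{\Gamma(\kappa)}\,t^{\kappa/2}K_\kappa(2\sqrt t), \tag{4}$$

where $K_\kappa$ is the Macdonald function.

For two input levels $h_0\ne h_1$, let $D_N(\epsilon)$ be the largest probability of detecting $h_1$ by a test based on $R_N$ whose false-alarm probability under $h_0$ is $\epsilon\in(0,1)$.

If $\ln Y$ has the density $g$, the Fisher information about $\ln h$ in an observation $hY$ is

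$$\mathcal F(Y)=\int\frac{g'(y)^2}{g(y)}\,dy. \tag{5}$$

We put $\mathcal F_N=\mathcal F(S_N)$. The information about $I$ differs by the factor $(H'/H)^2$, which does not depend on $N$.

Suppose that $g$ is positive with a bounded continuous derivative, and let $W>0$ be independent of $Y$. The density of $\ln(WY)$ is $\langle g(y-\ln W)\rangle$, so the Cauchy–Schwarz inequality gives

$$\mathcal F(WY)\le\mathcal F(Y). \tag{6}$$

*The inequality is strict if $\mathcal F(Y)<\infty$ and $W$ is not constant.* Indeed, equality forces two different translates of $g'/g$ to coincide. Then $g(y+d)=Cg(y)$ for some $d\neq0$, which is impossible for a probability density.

These assumptions hold for $Y=\sum_{i\le n}a_iX_i$ with $a_i>0$. The total $\sum_i1/X_i$ is independent of the proportions, so $Y$ is an independent multiple of $1/\mathsf G_{n\kappa}$. This gives the required regularity and $\mathcal F(Y)\le\mathcal F(1/\mathsf G_{n\kappa})=n\kappa$. In particular $\mathcal F_1=\kappa$.

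### 2.2 Dependence on the ensemble size

**Case I: $c_v=\sqrt2$ ($\kappa=1/2$)**

Here $\phi(t)=e^{-2\sqrt t}$ is the transform of Lévy's stable law. Hence $R_N\overset d=Nr_1$, and all sizes are equally informative.

**Case II: $c_v<\sqrt2$ ($\kappa>1/2$)**

**Theorem 1.** *Consider the stationary state of Eq. (1) with $\kappa>1/2$, and let $a_1,\dots,a_N\ge0$ be not all zero. There is a random variable $W>0$, whose law does not depend on the input, such that*

$$\sum_{i=1}^Na_ir_i\overset d=W\,R_N. \tag{7}$$

*The variable $W$ is constant only if all the $a_i$ are equal. In particular, $R_N\overset d=W_NR_{N+1}$ with a nonconstant $W_N$, and $\mathcal F_{N+1}>\mathcal F_N$ for all $N\ge1$.*

An observer of $R_{N+1}$ can thus simulate $R_N$ without knowing the input. This is dominance in the sense of Blackwell [8]. It implies $D_{N+1}\ge D_N$, and that the mutual information between input and population rate is nondecreasing in $N$ for every input distribution.

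**Case III: $c_v>\sqrt2$ ($\kappa<1/2$)**

Let $Q_N(p)$ be the $p$-quantile of $S_N$.

**Theorem 2.** *Consider the stationary state of Eq. (1) with $0<\kappa<1/2$. For every $N\ge1$:*

*(a) $\ln R_N$ has a log-concave density;*

*(b) $Q_{N+1}(p)/Q_N(p)$ is strictly increasing in $p\in(0,1)$;*

*(c) $D_{N+1}(\epsilon)<D_N(\epsilon)$ for all $h_0\ne h_1$ and all $\epsilon\in(0,1)$;*

*(d) $\mathcal F_{N+1}<\mathcal F_N$.*

*Moreover, $\lim_{N\to\infty}\mathcal F_N\le\kappa^2/(1-\kappa)^2$.*

### 2.3 Ensembles with small variability

We prove Theorem 1. Put $\delta=\kappa-1/2>0$ and $b_i=\sqrt{a_i}$.

#### 2.3.1 Two neurons

Let $b_1\ge b_2\ge0$, $b_1>0$ and $\bar b=(b_1+b_2)/2$. We construct a random variable $\zeta$ such that

$$b_1^2X_1+b_2^2X_2\overset d=\zeta^2S_2,\qquad \zeta\ge\bar b. \tag{8}$$

By uniqueness of the Mellin transform, the identity in law holds if $\langle\zeta^{-2s}\rangle=M(s)$ for all $s\ge0$, where

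$$M(s)=\frac{\langle(b_1^2X_1+b_2^2X_2)^{-s}\rangle}{\langle S_2^{-s}\rangle}.$$

We write $(1/X_1,1/X_2)=\mathsf G_{2\kappa}\,(\mathsf B,1-\mathsf B)$ with $\mathsf B=\mathsf B_{\kappa,\kappa}$.

(a) Let $b_2=0$. Since $4\mathsf B(1-\mathsf B)\overset d=\mathsf B_{\kappa,1/2}$, we have

$$M(s)=\bar b^{-2s}\,\frac{\Gamma(\kappa+\frac12+s)\,\Gamma(2\kappa)}{\Gamma(\kappa+\frac12)\,\Gamma(2\kappa+s)}.$$

Hence $\zeta=\bar b/\sqrt{\mathsf B_{\delta+1,\delta}}$ satisfies Eq. (8).

(b) Let $b_2>0$, and put $y=(b_1-b_2)^2/(b_1+b_2)^2$ and $\ell=y/(1-y)$. We apply in turn Euler's integral, Gauss's quadratic transformation and Pfaff's transformation [9]:

$$\begin{aligned}
M(s)&=b_1^{-2s}\,{}_2F_1(s,s+\kappa;2s+2\kappa;1-b_2^2/b_1^2)\\
&=\bar b^{-2s}\,{}_2F_1(s,-\delta;s+\delta+1;y)\\
&=\bar b^{-2s}(1-y)^\delta\,{}_2F_1(\delta+1,-\delta;s+\delta+1;-\ell).
\end{aligned} \tag{9}$$

In the last line, $s$ occurs in only one parameter of ${}_2F_1$. For $c>1$ and $x<1$, termwise integration and analytic continuation give

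$${}_2F_1(a,b;c;x)=(c-1)\int_0^1(1-v)^{c-2}\,{}_2F_1(a,b;1;xv)\,dv.$$

We insert this in Eq. (9) and integrate by parts, obtaining

$$M(s)=\bar b^{-2s}(1-y)^\delta\left[1+\int_0^1(1-v)^{s+\delta}\,\omega(v)\,dv\right], \tag{10}$$

where

$$\begin{aligned}
\omega(v)&=\delta(\delta+1)\,\ell\;{}_2F_1(\delta+2,1-\delta;2;-\ell v)\\
&=\frac{\delta(\delta+1)\,\ell}{(1+\ell v)^{\delta+2}}\;{}_2F_1\!\left(\delta+2,\delta+1;2;\frac{\ell v}{1+\ell v}\right).
\end{aligned}$$

The second form shows that $\omega\ge0$, because $\delta>0$.

Let $V$ have an atom of mass $(1-y)^\delta$ at $0$ and the density $(1-y)^\delta(1-v)^\delta\omega(v)$ on $(0,1)$. The total mass is $M(0)=1$. By Eq. (10), $\zeta=\bar b/\sqrt{1-V}$ satisfies Eq. (8).

#### 2.3.2 $N$ neurons

We use a randomized form of the classical device of repeatedly averaging two coordinates. For $N\ge2$, define a Markov chain $\mathbf b(m)$ in $[0,\infty)^N$, starting from $(b_1,\dots,b_N)$. At each step, choose a largest and a smallest coordinate, and replace both by the same random value $\zeta$, drawn from the law constructed above for that pair.

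Equation (8) says that $\phi(b_1^2t)\phi(b_2^2t)=\langle\phi(\zeta^2t)^2\rangle$. Therefore

$$\Pi_m(t)=\prod_{i=1}^N\phi\big(b_i(m)^2t\big) \tag{11}$$

is a martingale with values in $[0,1]$ for each $t>0$.

Let $e_m=\zeta-\bar b\ge0$ be the excess at step $m$. The sum of the coordinates increases by $2e_m$ at that step. On the event $\sum_me_m=\infty$, the largest coordinate diverges, so $\Pi_m(t)\to0$. Bounded convergence gives

$$\Pi_0(t)\le\Pr\Big(\sum_me_m<\infty\Big).$$

Letting $t\to0$, we find that $\sum_me_m<\infty$ almost surely.

Let $d_m$ be the Euclidean distance from $\mathbf b(m)$ to the diagonal, and $\Delta_m$ the difference between its extreme coordinates. Replacing these two coordinates by their mean lowers $d_m^2$ by $\Delta_m^2/2\ge d_m^2/(2N)$. Adding the excess then moves the point by $\sqrt2\,e_m$. Thus

$$d_{m+1}\le\Big(1-\frac1{2N}\Big)^{1/2}d_m+\sqrt2\,e_m,$$

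and $d_m\to0$. The sum of the coordinates converges, so all coordinates tend to a common limit $\zeta_\infty\in(0,\infty)$. The martingale property now yields

$$\prod_{i=1}^N\phi(a_it)=\big\langle\phi(\zeta_\infty^2t)^N\big\rangle. \tag{12}$$

This is Eq. (7) with $W=N\zeta_\infty^2$.

Suppose that $\zeta_\infty$ is constant. As $t\to\infty$, we have $\phi(t)\sim Ct^{\delta/2}e^{-2\sqrt t}$. Comparing exponents, powers and prefactors in Eq. (12) gives, respectively,

$$\sum_ib_i=N\zeta_\infty,\qquad b_i>0\ \text{ for all } i,\qquad \prod_ib_i=\zeta_\infty^N.$$

The arithmetic and geometric means of the $b_i$ coincide, so the $b_i$ are equal.

Finally, we apply the result to $N+1$ neurons with weights $(1/N,\dots,1/N,0)$. The strict form of Eq. (6) gives $\mathcal F_N<\mathcal F_{N+1}$. ∎

### 2.4 Ensembles with large variability

We prove Theorem 2. The kernel in Eq. (10) is no longer positive when $\kappa<1/2$, and a different method is needed.

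#### 2.4.1 The Laplace transform on the negative axis

Put $\sigma(t)=-t\phi'(t)/\phi(t)$. The formula of Grosswald and Ismail [10] states that

$$\frac{\sigma(t)}t=\frac1\pi\int_0^\infty\frac{B(z)\,dz}{z(z+t)},\qquad
B(z)=\frac1{\pi\,[J_\kappa^2(2\sqrt z)+Y_\kappa^2(2\sqrt z)]}, \tag{13}$$

where $J_\kappa$ and $Y_\kappa$ are Bessel functions. The boundary values on the negative axis thus have the form $\sigma(-z+i0)=A(z)+iB(z)$ with $A$ real.

The equation $t\phi''+(1-\kappa)\phi'=\phi$ gives, for these boundary values,

$$z\frac{d\sigma}{dz}=\sigma^2+\kappa\sigma+z,\qquad\text{and hence}\qquad\frac{d\ln B}{d\ln z}=\kappa+2A. \tag{14}$$

For $0<\kappa<1/2$, the Dixon–Ferrar formula (Ref. [11], 6.518) is

$$J_\kappa^2(x)+Y_\kappa^2(x)=\frac{8\cos\pi\kappa}{\pi^2}\int_0^\infty K_{2\kappa}(2x\sinh u)\,du.$$

We insert $K_{2\kappa}(x)=\frac12\int_{\mathbb R}e^{-x\cosh s+2\kappa s}ds$ and substitute $\sinh u=e^v$. The result is

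$$\frac1{B(e^{2y})}\propto\iint\frac{\exp\left(-2e^{y+v+s}-2e^{y+v-s}+2\kappa s\right)}{\sqrt{1+e^{-2v}}}\,ds\,dv.$$

The integrand is jointly log-concave in $(y,v,s)$. Marginals of log-concave functions are log-concave [12], so $\ln B$ is a convex function of $\ln z$.

We have $B\sim Cz^\kappa$ as $z\to0$ and $B\sim\sqrt z$ as $z\to\infty$. The slope in Eq. (14) therefore rises from $\kappa$ to $1/2$, and

$$A\text{ and }B\text{ are nondecreasing, with }A(0+)=B(0+)=0. \tag{15}$$

Equation (13) also shows that $X_i$ is infinitely divisible. For real $n\ge1$, we may thus define $S_n$ by its transform $\phi^n$. Since $|\phi(t)|\le Ce^{-\sqrt{|t|}}$ for $\operatorname{Re}t\ge0$, its density $f_n(x)$, extended by zero to $x\le0$, is smooth in $(n,x)$.

This density is positive for $x>0$. Indeed, $f_1>0$ there, and the law with transform $\phi^{n-1}$ charges every interval $[0,\varepsilon)$ because $\ln\phi(t)=o(t)$ as $t\to\infty$.

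#### 2.4.2 Distribution of $\ln R$

We prove (a) for every real $n\ge1$. It amounts to showing that $L_n(x)=(xf_n)'/f_n$ is nonincreasing. For this it suffices to show, for every real $c\ne0$, that

$$q(x)=\frac1n\,(xf_n)'-cf_n$$

never passes from a negative to a positive value as $x$ increases. The Laplace transform of $q$ is $(\sigma-c)\phi^n$.

By Eq. (13), $\sigma$ increases from $0$ to $\infty$ on the positive axis. For $c>0$, define $t_0>0$ by $\sigma(t_0)=c$. For $c<0$, put $t_0=0$. The function

$$m(x)=e^{t_0x}\int_0^xe^{-t_0u}q(u)\,du$$

has, for $t>t_0$, the transform

$$\Phi(t)=\Psi(t)\,\phi(t)^n,\qquad\Psi(t)=\frac{\sigma(t)-c}{t-t_0}.$$

Recall that a Stieltjes function is the Laplace transform of a nonnegative atom at $0$ plus a completely monotone density. The nonzero Stieltjes functions are exactly the functions

$$C\exp\left[\frac1\pi\int_0^\infty\Big(\frac1{z+t}-\frac1{z+1}\Big)\Theta(z)\,dz\right] \tag{16}$$

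with $C>0$ and $0\le\Theta\le\pi$. The phase $\Theta(z)$ is minus the argument of the function at $-z+i0$ (Ref. [13], Theorems 6.10 and 7.3).

The function $\Psi$ is a Stieltjes function by Eq. (13). It equals $\sigma(t)/t+|c|/t$ for $c<0$, and $\pi^{-1}\int B(z)[(z+t)(z+t_0)]^{-1}dz$ for $c>0$. Integrating Eq. (13) in $t$, and then by parts in $z$, shows that $\phi$ has the form (16) with the unbounded phase $\int_0^zB(u)\,du/u$. Hence $\Phi$ has the form (16) with

$$\Theta(z)=n\int_0^z\frac{B(u)}u\,du+\pi-\arg(\sigma-c)>0. \tag{17}$$

Here $\sigma=A+iB$, and the argument lies in $(0,\pi)$.

We rewrite Eq. (14) as

$$z\frac{d\sigma}{dz}=(\sigma-c)(\sigma+c+\kappa)+z+c(c+\kappa).$$

Differentiating Eq. (17) then gives the key identity

$$z\,\Theta'(z)=\frac{B}{|\sigma-c|^2}\Big[(n-1)|\sigma-c|^2+z+c(c+\kappa)\Big]. \tag{18}$$

(i) For $c>0$, the bracket is positive. Thus $\Theta$ increases from $\Theta(0+)=0$.

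(ii) For $c<0$, the bracket is strictly increasing by Eq. (15). Thus $\Theta$ starts from $\Theta(0+)=\pi$, decreases on an initial interval that may be empty, and increases thereafter.

In both cases $\Theta(z)\sim2n\sqrt z$ at infinity. Put $z_j=\inf\{z>0:\Theta(z)>j\pi\}$ for $j\ge1$. Then $z_j$ grows like $j^2$, and

$$0\le\Theta(z)-\pi\,\#\{j:z_j<z\}\le\pi.$$

We now split off the integer part of the phase, as in the work of Simon and Kwaśnicki on bell-shaped densities [14]. Equation (16) gives

$$\Phi(t)=\Psi_0(t)\prod_{j\ge1}\frac{z_j+1}{z_j+t}, \tag{19}$$

where $\Psi_0$ is a Stieltjes function.

Replace $t$ by $t+\tau$ with $\tau>0$. The product becomes a multiple of the transform of a convergent sum of independent exponential variables, and such a sum has a log-concave density. The factor $\Psi_0(t+\tau)$ is the transform of a finite measure that is unimodal with mode $0$. Convolution with a log-concave density preserves unimodality [15]. Hence $e^{-\tau x}m(x)$ is unimodal for every $\tau>0$.

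For $c>0$, take $\tau=t_0$. For $c<0$, let $\tau\to0$. In either case, $\int_0^xe^{-t_0u}q(u)\,du$ cannot decrease and later increase. This is the required property of $q$, and (a) follows.

#### 2.4.3 Size dependence of the quantiles

By Eq. (13), $\sigma(t)/t$ is the Laplace transform of

$$k(u)=\frac1\pi\int_0^\infty e^{-uz}B(z)\,\frac{dz}z=\frac1\pi\int_0^\infty e^{-v}B(v/u)\,\frac{dv}v.$$

Mixtures of log-convex functions are log-convex. Hence $\ln k$ is convex in $\ln u$, with slopes in $[-1/2,-\kappa]$. The convexity is strict, because $k$ is analytic and behaves like $u^{-1/2}$ at $0$ and like $u^{-\kappa}$ at infinity.

Put $\bar k(u)=\int_u^\infty k(v)\,dv/v$, whose transform is $-t^{-1}\ln\phi(t)$. By strict convexity, the bounded function

$$\chi(u)=\frac{\bar k(u)}{k(u)}=\int_0^\infty\frac{k(ue^y)}{k(u)}\,dy$$

is strictly increasing.

Comparing Laplace transforms, we obtain

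$$xf_n=n\,k*f_n,\qquad\frac{\partial}{\partial n}\Pr(S_n\le x)=-(\bar k*f_n)(x).$$

Implicit differentiation of $\Pr(S_n\le Q_n(p))=p$ gives

$$\frac{\partial}{\partial n}\ln Q_n(p)=\frac1n\int_0^1\chi(xv)\,\pi_x(v)\,dv\,\bigg|_{x=Q_n(p)}, \tag{20}$$

where $\pi_x$ is the probability density on $(0,1)$ proportional to $k(xv)f_n(x(1-v))$.

Let $x_2>x_1$. The ratio $k(x_2v)/k(x_1v)$ increases with $v$, by the convexity just shown. The ratio $f_n(x_2(1-v))/f_n(x_1(1-v))$ is nondecreasing in $v$, by Sec. 2.4.2. Thus $\pi_{x_2}/\pi_{x_1}$ is increasing, and

$$\int\chi(x_2v)\,\pi_{x_2}\,dv>\int\chi(x_1v)\,\pi_{x_2}\,dv\ge\int\chi(x_1v)\,\pi_{x_1}\,dv.$$

The right side of Eq. (20) is therefore strictly increasing in $p$. Integration over $n\in[N,N+1]$ proves (b).

#### 2.4.4 Discrimination and Fisher information

The passage from (a) and (b) to the comparison of tests follows Lehmann [16]. We give the argument in order to obtain strict inequalities.

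By (a), the likelihood ratio of two input levels is monotone in $R_N$. Threshold tests are then optimal, by the Neyman–Pearson lemma. Hence $D=D_N(\epsilon)$ is the unique solution in $(\epsilon,1)$ of

$$\frac{Q_N(1-\epsilon)}{Q_N(1-D)}=\frac{h_1}{h_0}\quad(h_1>h_0),\qquad
\frac{Q_N(D)}{Q_N(\epsilon)}=\frac{h_0}{h_1}\quad(h_1<h_0).$$

Both left sides increase strictly with $D$. By (b), they also increase strictly with $N$ when $D>\epsilon$. This proves (c).

Next let $U_N(p)=1/(\ln Q_N)'(p)$, which is the density of $\ln S_N$ at its $p$-quantile. It vanishes at $p=0$ and $p=1$, and $U_N'(p)=L_N(Q_N(p))$. Thus $U_N$ is concave and $\mathcal F_N=\int_0^1U_N'^2\,dp$.

By (b), $\Delta=U_N-U_{N+1}$ is nonnegative and not identically zero. Integration by parts gives

$$\mathcal F_N-\mathcal F_{N+1}=\int_0^1\Delta'^2\,dp-2\int_0^1U_{N+1}''\,\Delta\,dp>0. \tag{21}$$

The boundary term at $0$ vanishes because the monotone, square-integrable function $U_{N+1}'$ is $o(p^{-1/2})$, while $\Delta=O(p^{1/2})$. The same holds at $1$. This proves (d).

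It remains to find the limit. Since $1-\phi(t)\sim Ct^\kappa$ as $t\to0$, the variables $N^{-1/\kappa}S_N$ converge in law to a positive $\kappa$-stable variable $S_\infty$. The quantities $\ln[Q_N(p_2)/Q_N(p_1)]=\int_{p_1}^{p_2}dp/U_N$ converge accordingly. By monotone convergence, $U_N$ decreases to the corresponding function $U_\infty$ of $S_\infty$.

Concavity gives $U_N'\to U_\infty'$ almost everywhere, together with

$$|U_N'(p)|\le\frac{U_1(p)}{\min(p,1-p)}.$$

This bound is square integrable by Hardy's inequality, so $\mathcal F_N\to\mathcal F(S_\infty)$.

By Kanter's representation [17], $S_\infty$ is an independent multiple of $\mathsf G_1^{-(1-\kappa)/\kappa}$. Equation (6) then gives $\mathcal F(S_\infty)\le\kappa^2/(1-\kappa)^2$. ∎

## 3 Discussion

The loss in Case III can be large. For $c_v=3$ we have $\mathcal F_1=1/9$ and $\lim_N\mathcal F_N\le1/64$. The population rate of a large ensemble then keeps less than 15% of the Fisher information of a *single* neuron.

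This loss is caused by the read-out. The sum of the ISIs, $\sum_i1/r_i\overset d=\mathsf G_{N\kappa}/h$, is a sufficient statistic and has the information $N\kappa$ for every $c_v$.

The threshold is not the point at which the mean or the variance diverges. For $1\le c_v<\sqrt2$ the mean rate is already infinite, yet every added neuron helps. Combining Theorem 1 with the Vol'kovich formula [3], we also see that the best nonnegative linear read-out changes at $c_v=\sqrt2$ from the uniform average to a single neuron.

It is natural to expect Theorem 2 to come from a mirror image of Theorem 1, namely $R_{N+1}\overset d=WR_N$. For $N=1$ this is true, by the Vol'kovich formula. In general it is false.

**Proposition 3.** *Let $1/4<\kappa<1/3$. For all sufficiently large $N$, there is no independent $W>0$ with $S_{N+1}\overset d=WS_N$.*

*Proof.* Put $x=t^\kappa\,\Gamma(1-\kappa)/\Gamma(1+\kappa)$. Then $\phi(t)=1-x+e(t)$, where

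$$e(t)=\frac1{\Gamma(\kappa)}\int_0^\infty(1-e^{-tr})(1-e^{-1/r})\,r^{-\kappa-1}dr.$$

We have $0\le e(t)\le t/(1-\kappa)$, and $e(t)\sim t/(1-\kappa)$ as $t\to0$. Define

$$E_j^N(t)=(-1)^{j+1}\Big[\phi(t)^N-\sum_{i=0}^j\binom Ni(-x)^i\Big],\qquad j=0,1,2,3.$$

We claim that these functions are nonnegative for large $N$. This is clear for $j=0$. For $j=1,3$ it follows from $\phi^N\ge(1-x)_+^N$ and Taylor's formula. For $j=2$ and $(N-1)x\ge2$, the polynomial is at least $1$. For $j=2$ and $(N-1)x<2$, Taylor's formula gives

$$E_2^N\ge\binom N3x^3(1-x)^{N-3}-Ne(t).$$

This is nonnegative for large $N$, because $(1-x)^{N-3}\ge e^{-2}$ and $e(t)\le Cx^3$ in this range.

For $j\le2$ we have

$$E_j^N+E_{j+1}^N=\binom N{j+1}x^{j+1}. \tag{22}$$

Since $3\kappa<1<4\kappa$, as $t\to0$ we also have $E_j^N\sim\binom N{j+1}x^{j+1}$ for $j\le2$, and $E_3^N\sim Nt/(1-\kappa)$.

Suppose that $W$ exists. Then the identity $\langle E_j^N(Wt)\rangle=E_j^{N+1}(t)$ holds for $j=0$. Assume it for some $j\le2$, divide by $x^{j+1}$ and let $t\to0$. Fatou's lemma shows that $\langle W^{(j+1)\kappa}\rangle<\infty$. Dominated convergence, justified by Eq. (22), then gives

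$$\binom N{j+1}\big\langle W^{(j+1)\kappa}\big\rangle=\binom{N+1}{j+1}.$$

By Eq. (22), the identity holds for $j+1$ as well.

The step $j=0$ gives $\langle W^\kappa\rangle=1+1/N$. Fatou's lemma at $j=3$ gives $\langle W\rangle\le1+1/N$. These contradict Jensen's inequality $\langle W\rangle\ge\langle W^\kappa\rangle^{1/\kappa}$. ∎

## 4 Conclusion

For the stationary, uncoupled ensemble (1), the effect of adding one neuron to the population rate has been determined for every $N$:

(i) for $c_v<\sqrt2$, no decision problem becomes harder, and the Fisher information strictly increases;

(ii) for $c_v=\sqrt2$, the information is unchanged;

(iii) for $c_v>\sqrt2$, every discrimination between two input levels becomes strictly harder, and the Fisher information strictly decreases.

These statements concern a single observation of the population rate. The model is phenomenological and allows unbounded rates, so Case III is a property of the model and should not be read as a prediction about hippocampal neurons. Our proofs use the exact transform (4). They do not cover coupling, additive noise, or nonlinear relaxation and noise terms, and the existence of a sharp threshold in those cases remains open.
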